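# WEIGHTED CONFORMAL PREDICTION UNDER DISTRIBUTION SHIFT: A FACTOR-TWO COMPARISON FOR THE FALSE COVERAGE PROPORTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Conformal Prediction (CP) corrects prediction sets for a mismatch between calibration and test data. Its False Coverage Proportion (FCP) is the fraction of a test sample that the sets miss. Under exchangeability, the law of the whole FCP curve is known, so an envelope of any shape can be calibrated exactly. Under shift, existing finite-sample bounds that are uniform in the level have a suboptimal dependence on the weights, unspecified constants, or extra logarithms. We reduce the weighted problem to the unweighted one. For all sample sizes, shifts and bounded weights, the weighted FCP crosses any envelope with at most twice the probability that an unweighted FCP does, after thinning the calibration sample and lowering the ranks by two. Without the factor two and the rank correction, the bound is attained. The calibration data may be dependent and adaptively collected, and in that generality the factor two is optimal. For $n$ weights of mean one bounded by $B$, the result lowers the calibration error in a recent uniform FCP theorem from order $B\sqrt{\log(1/\delta)/n}$ to $(1+o(1))\sqrt{B\log(2/\delta)/(2n)}$. We also find the exact asymptotic worst-case constant for independent data, and give a variance-adaptive bound with a matching lower bound.

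## 1 Introduction

Conformal Prediction (Vovk et al., 2005) turns a fitted model into a set-valued predictor by ranking each candidate response against held-out calibration scores. When one calibration sample serves many test points, their coverage errors are dependent, and marginal validity says little about how many errors occur. The False Coverage Proportion (FCP) records this number as a fraction of the test sample. A bound that holds for all miscoverage levels at once also lets the user choose the level after seeing the data.

For exchangeable data such bounds are well understood. Gazin et al. (2024) identified the joint law of the conformal p-values, and Blain et al. (2025) and Song et al. (2026) used it to calibrate envelopes of flexible shape. Under Distribution Shift one uses Weighted CP (Tibshirani et al., 2019), whose p-values have no distribution-free joint law. Gazin (2024) derived the limit of its FCP, and Anonymous (2026, Theorem 4.2) proved a uniform finite-sample bound by concentration inequalities. That theorem leaves open the true worst-case behavior of the FCP curve. Its authors also ask for extensions to adaptive test weights, changepoints and dependent observations.

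**Contribution.** We determine the worst case at every finite sample size, up to a factor two in probability and two ranks, in a model that allows these extensions.

1. In Section 3, we describe where the available bounds lose accuracy.
2. In Section 4, we state the comparison theorem and deduce fixed-level and uniform guarantees.
3. In Section 5, we show how to evaluate the bound, give a version that adapts to the observed weights, and treat the inverse problem.
4. In Section 6, we establish the optimality of the constants and of the remaining logarithm.

Section 2 sets up the model. Appendix A credits the techniques we build on, and Appendix B contains the proofs.

## 2 Preliminaries

**Weighted Conformal Prediction.** We condition on the training data throughout. Let $S_1,\dots,S_n$ be the calibration scores and $T_1,\dots,T_m$ the test scores. Dividing all weights by an upper bound on the calibration weights does not change the procedure. We therefore take calibration weights $W_i\in[0,1]$, with total $\Sigma:=\sum_iW_i$. Test point $j$ has an arbitrary, possibly data-dependent weight $v_j\ge v$, where $v\ge0$ is a constant. With $0/0:=0$, define
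$$
p_j:=\frac{v_j+\sum_iW_i\mathbf 1\{S_i\ge T_j\}}{v_j+\Sigma},\qquad \mathrm{FCP}(\alpha):=\frac1m\sum_{j=1}^m\mathbf 1\{p_j\le\alpha\}.
$$
Test point $j$ is miscovered at level $\alpha\in(0,1)$ exactly when $p_j\le\alpha$. An *envelope* is any deterministic function $b:(0,1)\to[0,\infty)$.

**Distribution Shift.** We impose one condition on the calibration sequence.

**Assumption 2.1.** *The pairs $(S_i,W_i)\in\mathbb R\times[0,1]$ are adapted to a filtration $(\mathcal F_i)$. There are constants $\kappa_i\in(0,1]$ and a nondecreasing right-continuous function $H:\mathbb R\to[0,1]$ such that, for all $i$ and $t$, almost surely,*
$$
\mathbb E[W_i\mid\mathcal F_{i-1}]=\kappa_i,\qquad \mathbb E[W_i\mathbf 1\{S_i\le t\}\mid\mathcal F_{i-1}]\le\kappa_iH(t).
$$

Put $\nu:=\sum_i\kappa_i$, and call $\pi_j:=1-H(T_j-)$ the *ideal p-value*. When the test scores are i.i.d., $G$ denotes the CDF of $\pi_1$.

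**Discussion of Assumption 2.1.** The assumption covers the following settings.

- *One-phase shift.* Anonymous (2026) takes independent i.i.d. samples from arbitrary $P_{\rm cal}$ and $P_{\rm test}$, with continuous scores. The weight function satisfies $w\le\varepsilon_w$ and has mean $\mu_w$, and the test weight $w_\infty$ is fixed. Assumption 2.1 then holds automatically, whether or not $w$ corrects the shift, with
$$
W_i=\frac{w(X_i)}{\varepsilon_w},\quad v=\frac{w_\infty}{\varepsilon_w},\quad \nu=\frac{n\mu_w}{\varepsilon_w},\quad H(t)=\frac{\mathbb E_{\rm cal}[w(X)\mathbf 1\{S\le t\}]}{\mu_w}.
$$
- *Drift, changepoints and feedback* (see Fannjiang et al., 2022). Suppose observation $i$ has conditional law $P_i$ given the past, and $dP_{\rm test}/dP_i\le1/\kappa_i$. Take $W_i$ to be $\kappa_i$ times this ratio, and $H$ to be the test score CDF $F_{\rm test}$. We call these *oracle weights*. They give $G(u)\le u$, and $P_i$ may depend on the past in any way.
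- *Approximate weights.* If the weighted conditional score CDFs exceed $F_{\rm test}$ by at most $\eta$, take $H=\min(1,F_{\rm test}+\eta)$. Then $G(u)\le u+\eta$.

## 3 Limitations of Existing Bounds under Distribution Shift

Write $B=\varepsilon_w/\mu_w$. Theorem 4.2 of Anonymous (2026) states that, with probability at least $1-\delta_+-\delta_--\delta_{\rm test}$,
$$
\mathrm{FCP}(\alpha)\le G_{w,n}(\alpha+\Delta_{\rm unif})+\varepsilon\quad\text{for all }\alpha,\qquad \varepsilon:=\sqrt{\frac{\log(1/\delta_{\rm test})}{2m}}. \tag{1}
$$
In our notation $G_{w,n}(u)=G(u-(1-u)v/\nu)$, and to first order
$$
\Delta_{\rm unif}=\frac B{\sqrt{2n}}\Big(\sqrt{\pi/4}+\sqrt{\log(1/\delta_+)}+\sqrt{\log(1/\delta_-)}\Big).
$$
This is informative only once $n$ is of order $B^2$. It also uses the same margin at every level, and it adds the calibration and test errors instead of combining them in quadrature.

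Other results concern miscoverage conditional on the calibration sample, under i.i.d. Covariate Shift. The weighted Dvoretzky–Kiefer–Wolfowitz (DKW) inequality of Pournaderi & Xiang (2026) is also linear in $B$. Pournaderi (2026a) obtains explicit bounds at the variance scale, but for a single level. Pournaderi (2026b) treats all levels, through a variance-scale inequality with an unspecified constant and through an asymptotically exact bootstrap.

For dependent data, Waudby-Smith et al. (2022), Mineiro & Howard (2023) and Hultberg et al. (2026) give bands for importance-weighted CDFs. These are uniform in time and allow unbounded weights, at the price of logarithmic factors. To our knowledge, no earlier result bounds the crossing probability of a general FCP envelope by a quantity that is nearly attained in finite samples.

## 4 Main Theoretical Guarantees

**Notation.** We compare Weighted CP with an unweighted *reference experiment*. Let $N$ be a sum of independent Bernoulli$(\kappa_i)$ variables. Under one-phase shift, $N\sim\mathrm{Bin}(n,1/B)$. Draw $N$ independent uniform points in $[0,1]$, with $N$ and the points independent of the test scores. Let $R_j$ count the points strictly below $\pi_j$. For $\ell\in\{0,2\}$, define
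$$
\mathrm{FCP}^*_\ell(\alpha):=\frac1m\sum_{j=1}^m\mathbf 1\{v+R_j-\ell\le\alpha(v+N)\},\qquad
\Psi_\ell(b):=\mathbb P\big(\exists\alpha:\ \mathrm{FCP}^*_\ell(\alpha)>b(\alpha)\big).
$$
When $v=1$ and the $\pi_j$ are i.i.d. uniform, $\mathrm{FCP}^*_0$ is the FCP of ordinary exchangeable split CP with $N$ calibration points.

**Main Results.** The first theorem applies to every envelope and every joint law of the test scores.

**Theorem 4.1 (Factor-two comparison).** *Suppose that Assumption 2.1 holds and that $(T_1,\dots,T_m)$ is independent of $\mathcal F_n$. Then, for every envelope $b$,*
$$
\mathbb P\big(\exists\alpha\in(0,1):\ \mathrm{FCP}(\alpha)>b(\alpha)\big)\le2\,\Psi_2(b).
$$
*Conversely, fix a CDF $H$, the constants $\kappa_i$ and $v$, and the law of the test scores. There is a model with independent calibration pairs in which this probability equals $\Psi_0(b)$ for every $b$. These pairs are i.i.d. when the $\kappa_i$ are equal.*

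Thus the worst-case crossing probability lies between $\Psi_0(b)$ and $2\Psi_2(b)$. The procedure itself is unchanged, since thinning enters only the analysis. Appendix B.1 proves the theorem and the following special case.

**Corollary 4.2 (Fixed-$\alpha$ FCP bound).** *In the setting of Theorem 4.1, let the test scores be i.i.d., and fix $\alpha$. Put $k:=\lfloor\alpha(v+N)-v\rfloor+3$. Given $N$, let $q:=G(U)$ with $U\sim\mathrm{Beta}(k,N+1-k)$, except that $q:=0$ if $k\le0$ and $q:=1$ if $k>N$. Then, for all $\beta\ge0$,*
$$
\mathbb P(\mathrm{FCP}(\alpha)>\beta)\le2\,\mathbb P(\mathrm{Bin}(m,q)>m\beta).
$$

We next give a closed form that replaces (1). It needs no independence between the two samples.

**Theorem 4.3 (Uniform-in-$\alpha$ FCP bound).** *Under Assumption 2.1, for every $\Delta>0$,*
$$
\mathbb P\big(\exists j:\ \pi_j>p_j+\Delta\big)\le2\exp\big\{8\Delta-\nu(1-e^{-2\Delta^2})\big\}. \tag{2}
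$$
*Let $\delta_{\rm cal},\delta_{\rm test}\in(0,1)$ and $L:=\log(2/\delta_{\rm cal})$. Suppose that $\nu':=\nu-L-8>0$, and set*
$$
\Delta:=\frac{2+\sqrt{4+\nu'L/2}}{\nu'}.
$$
*If the test scores are i.i.d., then, with $\varepsilon$ as in (1),*
$$
\mathbb P\big(\forall\alpha\in(0,1),\ \mathrm{FCP}(\alpha)\le G(\alpha+\Delta)+\varepsilon\big)\ge1-\delta_{\rm cal}-\delta_{\rm test}.
$$

See Appendix B.2 for the proof. Since $G(u)\le G_{w,n}(u+v/\nu)$, inequality (1) holds under its original assumptions with $\Delta_{\rm unif}$ replaced by
$$
\Delta+\frac{w_\infty}{n\mu_w}=(1+o(1))\sqrt{\frac{B\log(2/\delta_{\rm cal})}{2n}},\qquad \delta_{\rm cal}=\delta_++\delta_-.
$$
The required calibration size falls from order $B^2$ to order $B$. In Table 1, the new uniform margin is smaller even than the earlier fixed-level margin.

*Table 1: Calibration margins for $n=10^4$, $\delta_{\rm cal}=0.05$ and $\delta_\pm=0.025$, evaluated from the formulas with $w_\infty/n$ neglected.*

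| | $B=2$ | $B=10$ | $B=50$ |
|---|---|---|---|
| Anonymous (2026), uniform | 0.069 | 0.387 | vacuous |
| Anonymous (2026), fixed level | 0.024 | 0.122 | 0.612 |
| **Theorem 4.3, uniform** | **0.020** | **0.045** | **0.110** |
| Asymptotic optimum (Theorem 6.1, $m\gg\nu$) | 0.017 | 0.039 | 0.087 |

## 5 Practical Evaluation and the Inverse FCP Problem

### 5.1 Oracle Weights

Suppose the test scores are i.i.d. and $G(u)\le u$. Replacing the $\pi_j$ by uniform variables can then only increase $\Psi_2(b)$. After this replacement, the sorted ranks are, given $N$, uniform over the $\binom{N+m}m$ nondecreasing sequences in $\{0,\dots,N\}^m$.

Staying below $b$ imposes a lower bound on each sorted rank. Cumulative sums count the admissible sequences in $O(Nm)$ operations for each value of $N$. Any envelope shape designed for exchangeable data, such as the Higher-Criticism and Berk–Jones shapes in Song et al. (2026), can therefore be calibrated under shift by requiring $\Psi_2(b)\le\delta/2$.

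### 5.2 Adapting to the Observed Weights

The worst case is pessimistic when few weights are near their upper bound. For $\Sigma>0$, let $t_\alpha$ be the smallest calibration score $t$ with $\sum_iW_i\mathbf 1\{S_i>t\}\le\alpha\Sigma$. Define
$$
Q_\alpha:=\sum_iW_i^2\big(\mathbf 1\{S_i>t_\alpha\}-\alpha\big)^2,\qquad r_k:=\frac k{\sqrt\nu},\qquad L_k:=\log\frac{(k+1)^4}{\delta_{\rm cal}},
$$
$$
\widehat\Delta(\alpha):=\min_{k\in\mathbb N,\ 1\le k<\sqrt\nu}\ \frac{(2+1/r_k)L_k+r_kQ_\alpha/2}{(1-r_k)\,\Sigma}.
$$
Set $\widehat\Delta:=\infty$ if $\Sigma=0$ or $\nu\le1$. Computing $\widehat\Delta$ requires only $\nu$ and the calibration data.

**Theorem 5.1 (Variance-adaptive FCP bound).** *Under Assumption 2.1, with i.i.d. test scores,*
$$
\mathbb P\big(\forall\alpha\in(0,1),\ \mathrm{FCP}(\alpha)\le G(\alpha+\widehat\Delta(\alpha))+\varepsilon\big)\ge1-\delta_{\rm cal}-\delta_{\rm test}.
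$$

The proof is in Appendix B.3.

**Size of the margin.** Let
$$
n_{\rm eff}:=\frac{\Sigma^2}{\sum_iW_i^2},\qquad \gamma:=\frac{\sum_iW_i^2}{\nu},\qquad \Lambda:=\log\frac{6}{\gamma\delta_{\rm cal}}.
$$
If $16\Lambda/\nu\le\gamma\le2$, the choice $k=\lceil\sqrt{\Lambda/\gamma}\rceil$ gives $r_k\le1/2$ and $L_k=O(\Lambda)$. Since $Q_\alpha\le\gamma\nu$, we obtain
$$
\sup_\alpha\widehat\Delta(\alpha)=O\big(\sqrt{\Lambda/n_{\rm eff}}\big) \tag{3}
$$
with an absolute constant and no factor $\log n$.

If $\nu\to\infty$ and $Q_\alpha/\nu\to\sigma_\alpha^2>0$ in probability, then
$$
\sqrt\nu\,\widehat\Delta(\alpha)\le\min_k\big(L_k/k+k\sigma_\alpha^2/2\big)+o_{\mathbb P}(1).
$$
As $\delta_{\rm cal}\to0$, this minimum is $(1+o(1))\,\sigma_\alpha\sqrt{2\log(1/\delta_{\rm cal})}$. Under i.i.d. Covariate Shift with continuous scores, the central limit theorem requires the same leading term at the single level $\alpha$ (Pournaderi, 2026b, Theorem 4.1).

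### 5.3 The Inverse FCP Problem

Each uniform bound above holds for all levels on one event. For every target $\beta$, one may therefore select any level at which the bound is at most $\beta$. For example, when $G(u)\le u$, Theorem 4.3 gives
$$
\mathbb P\big(\forall\beta\in(\Delta+\varepsilon,1),\ \mathrm{FCP}(\beta-\Delta-\varepsilon)\le\beta\big)\ge1-\delta_{\rm cal}-\delta_{\rm test}.
$$

## 6 Asymptotic Study and Optimality

For independent calibration data, the factor two disappears in the limit for linear envelopes. This identifies the best constant margin, including the way the two sample sizes combine.

**Theorem 6.1 (Exact constant under independence).** *Fix $\delta\in(0,1/2)$. Consider any sequence of models satisfying Assumption 2.1 with independent calibration pairs, an independent i.i.d. test sample, $G(u)\le u$, and $\nu,m\to\infty$. Then*
$$
\limsup\ \mathbb P\left(\sup_\alpha\{\mathrm{FCP}(\alpha)-\alpha\}>\sqrt{\Big(\frac1\nu+\frac1m\Big)\frac{\log(1/\delta)}2}\right)\le\delta.
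$$
*For some i.i.d. Covariate Shift models with oracle weights, the probability converges to $\delta$.*

Under dependence, the factor two is needed at every confidence level.

**Theorem 6.2 (Optimality of the factor two).** *Let $\delta\in(0,1)$ and $\eta>0$. There are an envelope $b$ and a Covariate Shift model, with oracle weights and one data-dependent changepoint, that satisfy the hypotheses of Theorem 4.1 and*
$$
\Psi_2(b)\le\delta/2+\eta,\qquad \mathbb P\big(\exists\alpha:\ \mathrm{FCP}(\alpha)>b(\alpha)\big)\ge\delta-\eta.
$$

The term $\log(1/\gamma)$ in (3) is unnecessary for i.i.d. data (Pournaderi, 2026b, Proposition 3.5). Under Assumption 2.1 it cannot be removed.

**Theorem 6.3 (Necessity of the logarithm).** *For every sufficiently large integer $d$, there is a sequence of Covariate Shift models with oracle weights and $m=n\to\infty$ such that $\gamma\to2^{-d}$ in probability and*
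$$
\liminf\ \mathbb P\Big(\sup_\alpha\{\mathrm{FCP}(\alpha)-\alpha\}\ge\tfrac13\sqrt{d/n_{\rm eff}}\Big)\ge0.9.
$$
*In these models $n_{\rm eff}/m\to0$ in probability, so the test error is negligible.*

Appendices B.4–B.6 prove these three theorems.

## 7 Conclusion

Up to a factor two and two ranks, the worst case for Weighted CP is unweighted CP on a randomly thinned calibration sample. This yields FCP envelopes of arbitrary shape and the optimal dependence on the weight bound, also for adaptively collected data.

Two limitations of (1) remain: the calibration weights must be bounded, and $G$ must be bounded or estimated separately when the weights do not correct the shift. We also do not know whether, for independent data and small $\delta$, the factor two can be removed at finite sample sizes.

## A Background

**Related techniques.** Park et al. (2022) use rejection sampling to build randomized prediction sets under Covariate Shift. Coupling an adaptive sequence to an i.i.d. subsample is a device from smoothed online learning (Haghtalab et al., 2021). For a single sum, Pelekis & Ramon (2015) round $[0,1]$-valued variables to Bernoulli variables and pay a factor two through a median bound. We combine these ideas. The additional observation is that a crossing of the whole self-normalized FCP curve is certified by one linear inequality in the weights, so the factor two is paid only once.

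The products in Appendix B.3 are betting statistics of the kind used by Waudby-Smith et al. (2022). The construction in Appendix B.6 adapts the tree-descent lower bound of Ben-David et al. (2009).

**Results used in the proofs.** Let $\Phi$ be the standard normal CDF, and let $F_k$ be the empirical CDF of $k\ge1$ i.i.d. observations with CDF $F$.

- **(F1)** For all $x\ge0$, both $\mathbb P(\sup(F_k-F)\ge x)$ and $\mathbb P(\sup(F-F_k)\ge x)$ are at most $e^{-2kx^2}$ (Massart, 1990; Reeve, 2024, for the full range of $x$).
- **(F2)** Let $Z=\sum_iZ_i$ have independent centered summands and variance $\sigma^2>0$. Then $\sup_x|\mathbb P(Z\le x)-\Phi(x/\sigma)|\le0.56\,\sigma^{-3}\sum_i\mathbb E|Z_i|^3$ (Shevtsova, 2013).
- **(F3)** For uniform observations and $a>0$, $\mathbb P(\forall x\in[0,1]:\ aF_k(x)\le x)=(1-a)_+$ (Daniels, 1945).
- **(F4)** Let $\Gamma$ be a Gaussian vector and $C$ a closed convex set. The map $y\mapsto\Phi^{-1}(\mathbb P(\Gamma+y\in C))$ is concave where the probability is positive (Ehrhard, 1983).
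- **(F5)** If $S\sim F$ and $\eta$ is an independent uniform variable, then $F(S)-\eta\{F(S)-F(S-)\}$ is uniform (Rüschendorf, 2009).

Finally, $\Sigma-\nu$ is a sum of martingale differences with variance at most $\sum_i\mathbb EW_i^2\le\nu$. Hence $\Sigma/\nu\to1$ in probability as $\nu\to\infty$. The same holds for $N/\nu$.

## B Theoretical Proofs

### B.1 Proof of the Comparison – Theorem 4.1 and Corollary 4.2

**Lemma B.1 (Thinning).** *On an enlarged probability space, there are variables $U_i\in[0,1]$ and $\xi_i\in\{0,1\}$ with the following properties. Here $\mathcal G$ is generated by $\mathcal F_n$, all test data and weights, and the $U_i$.*

*(a) Almost surely, $\mathbf 1\{U_i<\pi_j\}\le\mathbf 1\{S_i\ge T_j\}$ for all $i,j$.*

*(b) Given $\mathcal G$, the $\xi_i$ are independent Bernoulli$(W_i)$ variables.*

*(c) Unconditionally, the $\xi_i$ are independent Bernoulli$(\kappa_i)$ variables. Given $(\xi_i)_i$, the $U_i$ with $\xi_i=1$ are i.i.d. uniform.*

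*(d) If the test scores are independent of $\mathcal F_n$, they are independent of $(\xi_i,U_i)_i$.*

*Proof.* Use a regular conditional law of $(S_i,W_i)$ to define the random CDF
$$
H_i(t):=\kappa_i^{-1}\,\mathbb E[W_i\mathbf 1\{S_i\le t\}\mid\mathcal F_{i-1}].
$$
By right-continuity, almost surely $H_i\le H$ everywhere. Let $\eta_i,\zeta_i$ be i.i.d. uniform variables, independent of everything else, and set
$$
U_i:=1-H_i(S_i)+\eta_i\{H_i(S_i)-H_i(S_i-)\},\qquad \xi_i:=\mathbf 1\{\zeta_i<W_i\}.
$$
Properties (b) and (d) are immediate. If $S_i<T_j$, then $U_i\ge1-H(S_i)\ge\pi_j$, which proves (a).

For (c), let $\mathcal F_i^+:=\mathcal F_i\vee\sigma(\eta_k,\zeta_k:k\le i)$. The conditional law of $(S_i,W_i)$ is the same given $\mathcal F^+_{i-1}$ as given $\mathcal F_{i-1}$. After this law is reweighted by $W_i/\kappa_i$, the score has CDF $H_i$. By (F5), for $u\in[0,1]$,
$$
\mathbb P(\xi_i=1,\ U_i\le u\mid\mathcal F^+_{i-1})=\mathbb E[W_i\mathbf 1\{U_i\le u\}\mid\mathcal F^+_{i-1}]=\kappa_iu.
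$$
The right side is deterministic. The pairs $(\xi_i,\xi_iU_i)$ are therefore independent, with the stated law. ∎

From now on, write $N=\sum_i\xi_i$ and $K(u):=\sum_i\xi_i\mathbf 1\{U_i<u\}$.

**Lemma B.2 (Median bound).** *If $Z$ is a finite sum of independent centered variables $Z_i$ with $|Z_i|\le1$, then $\mathbb P(Z\le2)\ge1/2$.*

*Proof.* Let $\sigma^2=\operatorname{Var}Z$. If $\sigma\le2$, Cantelli's inequality gives $\mathbb P(Z>2)\le\sigma^2/(\sigma^2+4)\le1/2$.

Suppose $\sigma>2$. We have $\sum_i\mathbb E|Z_i|^3\le\sigma^2$, and concavity gives $\Phi(x)\ge1/2+0.34x$ on $[0,1]$. By (F2), $\mathbb P(Z\le2)\ge1/2+(0.68-0.56)/\sigma$. ∎

*Proof of Theorem 4.1.* Condition on $\mathcal G$, and suppose that $\mathrm{FCP}(\alpha)>b(\alpha)$ for some $\alpha$. The set $J:=\{j:p_j\le\alpha\}$ then has more than $mb(\alpha)$ elements, and in particular is nonempty. Choose $j^*\in J$ with the largest $\pi_j$, and put
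$$
c_i:=\mathbf 1\{U_i<\pi_{j^*}\}-\alpha\in[-1,1].
$$
From $p_{j^*}\le\alpha$, $v_{j^*}\ge v$ and Lemma B.1(a),
$$
(1-\alpha)v+\sum_ic_iW_i\le0.
$$
By Lemmas B.1(b) and B.2, $\sum_ic_i(\xi_i-W_i)\le2$ with conditional probability at least $1/2$. On that event,
$$
v+K(\pi_{j^*})-2\le\alpha(v+N). \tag{4}
$$
Since $K$ is nondecreasing, (4) then holds with $j^*$ replaced by any $j\in J$. Hence the curve $\mathrm{FCP}_2^*$, computed from $R_j=K(\pi_j)$, exceeds $b$ at $\alpha$.

We have shown that
$$
\mathbb P(\mathrm{FCP}_2^*\text{ crosses }b\mid\mathcal G)\ge\tfrac12\,\mathbf 1\{\mathrm{FCP}\text{ crosses }b\}.
$$
The left side is a finite sum over $\xi\in\{0,1\}^n$, so $\alpha$ need not be chosen measurably. Each crossing event is measurable: it is a finite union of events that a sorted p-value lies in a half-line, or it depends only on integer ranks and $N$. Take expectations. By Lemma B.1(c)–(d), the left side becomes $\Psi_2(b)$.

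For the converse, take $W_i\sim\mathrm{Bernoulli}(\kappa_i)$ and $S_i=H^{-1}(1-U_i)$ with $U_i$ uniform. Let all these variables be independent of each other and of the test scores, and take $v_j=v$. Assumption 2.1 holds, and $\mathbf 1\{S_i\ge T_j\}=\mathbf 1\{U_i<\pi_j\}$ almost surely. The FCP curve thus has the law of $\mathrm{FCP}_0^*$. ∎

*Proof of Corollary 4.2.* Take $b(\alpha)=\beta$, and $b=1$ at all other levels. Point $j$ contributes to $\mathrm{FCP}_2^*(\alpha)$ exactly when $R_j<k$. For $1\le k\le N$, this means that $\pi_j$ is at most the $k$th smallest reference point. That point has the stated Beta law, and given it the $m$ indicators are i.i.d. The cases $k\le0$ and $k>N$ are immediate. ∎

### B.2 Proof of the Uniform FCP Bound – Theorem 4.3

*Proof.* Condition on $\mathcal G$, and suppose that $\pi_j>p_j+\Delta$ for some $j$. Apply the argument for (4) to this $j$, with $\alpha=p_j\in[0,1)$ and $v=0$. With conditional probability at least $1/2$, we get $K(\pi_j)-2\le p_jN$, and hence $N\pi_j-K(\pi_j)\ge N\Delta-2$. The left side of (2) is therefore at most
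$$
2\,\mathbb P\Big(\sup_{u\in[0,1]}\{Nu-K(u)\}\ge N\Delta-2\Big).
$$

Now condition on $N$. If $N\Delta\ge2$, Lemma B.1(c) and (F1) bound this probability by
$$
\exp\{-2(N\Delta-2)^2/N\}\le\exp\{8\Delta-2N\Delta^2\}.
$$
If $N\Delta<2$, the last expression exceeds one and is still a valid bound. Inequality (2) follows from
$$
\mathbb Ee^{-2N\Delta^2}=\prod_i\big\{1-\kappa_i(1-e^{-2\Delta^2})\big\}\le\exp\{-\nu(1-e^{-2\Delta^2})\}.
$$

The stated $\Delta$ solves $2\nu'\Delta^2=L+8\Delta$. If $\Delta\ge1$, the FCP bound is trivial. Otherwise put $x=2\Delta^2$ and $y=L+8\Delta$. Then $y=\nu'x\le(\nu-y)x$, so
$$
y\le\frac{\nu x}{1+x}\le\nu(1-e^{-x}).
$$
Thus the right side of (2) is at most $2e^{-L}=\delta_{\rm cal}$.

Outside the event in (2), $\mathrm{FCP}(\alpha)\le m^{-1}\sum_j\mathbf 1\{\pi_j\le\alpha+\Delta\}$ for all $\alpha$. Apply (F1) to the $\pi_j$ and take a union bound. ∎

### B.3 Proof of the Variance-Adaptive Bound – Theorem 5.1

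**Lemma B.3.** *For $\theta>0$, let $c:=1-e^{-\theta}$ and $E(u):=e^{-\theta K(u)}(1-cu)^{-N}$. Then*
$$
\mathbb E\sup_{u\in[0,1]}E(u)\le(1+\theta\sqrt\nu)^2.
$$

*Proof.* Condition on $N$. If $N=0$, then $E\equiv1$, so assume $N\ge1$. The path $E$ starts at one and jumps only downward. Between jumps its logarithmic derivative is $g(u)=Nc/(1-cu)$. Therefore
$$
\sup_uE(u)=1+\int_0^1g(u)E(u)\,\mathbf 1\{E(u)\ge E(u')\ \forall u'\le u\}\,du.
$$
Since $g$ is increasing, the event in the indicator implies
$$
\theta\{K(u)-K(u')\}\le g(u)(u-u')\quad\text{for all }u'\le u.
$$
Given $K(u)$, the retained points below $u$ are i.i.d. uniform on $(0,u)$. Apply (F3) to their distances from $u$, divided by $u$. The last display then has conditional probability $(1-\theta K(u)/(ug(u)))_+$. Consequently,
$$
\mathbb E[\sup E\mid N]\le1+\int_0^1\mathbb E\big[E(u)\,(g(u)-\theta K(u)/u)_+\,\big|\,N\big]\,du.
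$$

The variable $E(u)$ has mean one. Reweighting by it makes $K(u)$ binomial with parameters $N$ and $ue^{-\theta}/(1-cu)$. Under that law, $g(u)-\theta K(u)/u$ has mean
$$
\frac{N(c-\theta e^{-\theta})}{1-cu}\ge0
$$
and standard deviation
$$
\frac{\theta\sqrt{Ne^{-\theta}(1-u)/u}}{1-cu}\le\theta\sqrt{N/u},
$$
where we used $1-cu\ge\max(1-u,e^{-\theta})$. Its expected positive part is at most its mean plus half its standard deviation.

Integrate in $u$, using $\int_0^1(1-cu)^{-1}du=\theta/c$ and $\theta/(e^\theta-1)\ge1-\theta/2$. This gives
$$
\mathbb E[\sup E\mid N]\le1+N\theta\Big(1-\frac\theta{e^\theta-1}\Big)+\theta\sqrt N\le1+\frac{N\theta^2}2+\theta\sqrt N.
$$
The claim follows from $\mathbb EN=\nu$ and $\mathbb E\sqrt N\le\sqrt\nu$. ∎

*Proof of Theorem 5.1.* Fix $k$, and write $r=r_k$, $c=r/(1+2r)$ and $\theta=-\log(1-c)$. Then $\theta\le r$. Put $\lambda_u:=c/(1-cu)\in[c,c/(1-c)]$. By Lemma B.1(b), simultaneously for all $u\in[0,1]$,
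$$
\prod_i\big\{1+\lambda_uW_i(u-\mathbf 1\{U_i<u\})\big\}=\mathbb E[E(u)\mid\mathcal G]\le\mathbb E[\sup E\mid\mathcal G]. \tag{5}
$$
By Lemma B.3, the right side has mean at most $(1+k)^2$. By Markov's inequality, it exceeds $e^{L_k}$ with probability at most $\delta_{\rm cal}/(k+1)^2$. Hence, with probability at least $1-\delta_{\rm cal}$, the product in (5) is at most $e^{L_k}$ for all $u$ and $k$. We work on this event, and may assume $\Sigma>0$.

Suppose that $p_j\le\alpha$ and $d:=\pi_j-\alpha>0$. Then $\sum_iW_i\mathbf 1\{S_i\ge T_j\}\le\alpha\Sigma<\Sigma$, so some calibration score lies below $T_j$. The largest such score is admissible in the definition of $t_\alpha$. Thus $t_\alpha<T_j$, and Lemma B.1(a) gives
$$
\mathbf 1\{U_i<\pi_j\}\le I_i:=\mathbf 1\{S_i>t_\alpha\}.
$$

Take $u=\pi_j$ in (5) and replace each indicator by $I_i$. The factors do not increase, and they remain at least $1-c>0$. Now use $\log(1+x)\ge x-x^2/(2(1-c))$ for $x\ge-c$, and divide by $\lambda_u$. This gives
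$$
d\,\Sigma\le\sum_iW_i(\pi_j-I_i)\le\frac{L_k}c+\frac c{2(1-c)^2}\sum_iW_i^2(\pi_j-I_i)^2.
$$
Here $1/c=2+1/r$ and $c/(1-c)^2\le c/(1-2c)=r$. Since $(\pi_j-I_i)^2\le(\alpha-I_i)^2+2d$ and $W_i^2\le W_i$, the last sum is at most $Q_\alpha+2d\Sigma$.

Rearranging and minimizing over $k$ gives $d\le\widehat\Delta(\alpha)$. So $p_j\le\alpha$ implies $\pi_j\le\alpha+\widehat\Delta(\alpha)$, for all $j$ and $\alpha$. Conclude by applying (F1) to the $\pi_j$. ∎

### B.4 Proof of the Exact Constant – Theorem 6.1

*Proof.* Put $\tau=\nu m/(\nu+m)$ and $\lambda=\sqrt{\log(1/\delta)/2}$. By independence, Assumption 2.1 also holds for the natural filtration. With that choice, the triples $(W_i,U_i,\xi_i)$ are independent.

By (F5), there are i.i.d. uniform variables $\pi_j'\le G(\pi_j)\le\pi_j$, independent of these triples. Add them to $\mathcal G$, and let $\widehat G$ be their empirical CDF. Define
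$$
D(u):=\sum_iW_i(u-\mathbf 1\{U_i<u\}),\qquad \mathbb X(u):=\sqrt\tau\,\{\widehat G(u)-u+D(u)/\nu\}.
$$
Define $\mathbb X^*$ in the same way with $\xi_i$ in place of $W_i$. Then $\mathbb X=\mathbb E[\mathbb X^*\mid\mathcal G]$, and $\mathbb X^*$ has exactly the covariance of a standard Brownian bridge $\mathbb B$.

*Reduction to $\mathbb X$.* If some test points are miscovered at level $\alpha$, let $u$ be the largest $\pi_j'$ among them. Then $\sum_iW_i\mathbf 1\{U_i<u\}\le\alpha\Sigma$. When $\Sigma>0$, this gives
$$
\mathrm{FCP}(\alpha)-\alpha\le\widehat G(u)-u+D(u)/\Sigma.
$$
Jensen's inequality and (F1) give $\sup|D|=O_{\mathbb P}(\sqrt\nu)$. Since $\Sigma/\nu\to1$ and $\mathbb X(0)=0$,
$$
\sqrt\tau\sup_\alpha\{\mathrm{FCP}(\alpha)-\alpha\}\le\sup\mathbb X+o_{\mathbb P}(1).
$$

*Reduction to a grid.* Given $N$, the process $\mathbb X^*$ is a linear combination of two independent uniform empirical processes. It converges to $\mathbb B$ by Donsker's theorem, and $\sup|\mathbb X^*|$ is bounded in $L^2$ by (F1). For each $\eta>0$, there is therefore a finite grid such that
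$$
\limsup\ \mathbb E\sup_u|\mathbb X^*(u)-\mathbb X^*(u^\circ)|\le\eta^2,
$$
where $u^\circ$ is the grid point nearest to $u$. Jensen's inequality transfers this bound to $\mathbb X$. By Markov's inequality, the limit superior in the theorem is at most
$$
\eta+\limsup\ \mathbb P\Big(\max_{\rm grid}\mathbb X\ge\lambda-2\eta\Big). \tag{6}
$$

*Gaussian comparison.* On the grid, $\mathbb X$ is a sum of independent centered vectors whose sizes tend to zero uniformly. As a conditional expectation of $\mathbb X^*$, it has covariance at most that of $\mathbb B$ in the semidefinite order. By compactness and Lindeberg's theorem, every subsequence has a further subsequence along which $\mathbb X$ converges on the grid to a centered Gaussian vector $\Gamma$. Moreover, $\mathbb B$ has on the grid the law of $\Gamma+\Gamma'$, for an independent centered Gaussian vector $\Gamma'$.

Let $C=\{x:\max x\le\lambda-3\eta\}$ and $f(y)=\mathbb P(\Gamma+y\in C)$. For $a\ge0$ and all $h$, we have $\Phi(a+h)+\Phi(a-h)\le2\Phi(a)$. Together with (F4), this gives
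$$
f(y)+f(-y)\le2\max\{f(0),1/2\},
$$
which is also trivially true if either term on the left vanishes. Averaging over the symmetric vector $y=\Gamma'$ yields
$$
\max\{f(0),1/2\}\ge\mathbb P(\Gamma+\Gamma'\in C)\ge1-e^{-2(\lambda-3\eta)^2}.
$$
For small $\eta$ the right side exceeds $1/2$, so it is a lower bound on $f(0)$. Hence (6) is at most $\eta+e^{-2(\lambda-3\eta)^2}$. Letting $\eta\downarrow0$ proves the upper bound.

*Attainment.* Use the converse model of Theorem 4.1 with equal $\kappa_i$, $v=1$, and uniform calibration and test scores. This is a Covariate Shift whose test population is the subpopulation $\{W=1\}$. Here $\sup_\alpha\{\mathrm{FCP}(\alpha)-\alpha\}$ differs by at most $1/N$ from the one-sided two-sample Kolmogorov–Smirnov statistic with sample sizes $N$ and $m$. Smirnov's limit theorem gives the limit $e^{-2\lambda^2}=\delta$. ∎

### B.5 Proof of the Optimality of the Factor Two – Theorem 6.2

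*Proof.* Let $X\in\{0,1\}$. Let each response $Y$ be uniform on $[0,1]$, independent of $X$ and of the past, and use the score $1-Y$. Test points have $X=1$ and $v_j=v=1$. Fix $\kappa\in(0,1)$.

- Before the changepoint, $X_i\sim\mathrm{Bernoulli}(\kappa)$ and $W_i=X_i$.
- After it, $X_i=1$ and $W_i=\kappa$.

In both regimes these are oracle weights with $\kappa_i=\kappa$. We let $n\to\infty$ with $m=n^2$.

Define $a>0$ by $2(1-\Phi(a))=\delta$. Fix $z<a$, and put $y=(a+z)/2$. For real $x$, set
$$
u_x:=\frac12+\frac x{2\sqrt\nu},\qquad D_k(x):=2\sum_{i\le k}W_i\big(u_x-\mathbf 1\{Y_i\le u_x\}\big).
$$
Take $b(1/2)=u_z$, and $b=1$ at all other levels.

At level $1/2$, the miscovered responses form an initial interval. It contains $u_x$ exactly when
$$
D_n(x)\ge1+x\Sigma/\sqrt\nu. \tag{7}
$$
The fraction of test responses below $u_x$ is $u_x+o_{\mathbb P}(\nu^{-1/2})$. Up to events of vanishing probability, (7) is thus sufficient for a crossing when $x>z$, and necessary when $x<z$.

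Place the changepoint after the first $k$ with $D_k(y)\ge a\sqrt\nu$. Until then the increments are i.i.d., bounded and centered, with variance tending to $\kappa$. By Donsker's theorem and the reflection principle, such a $k\le n$ exists with probability tending to $\delta$.

The sum of the later increments is conditionally centered, with variance at most $n\kappa^2=\kappa\nu$. By Chebyshev's inequality, it falls below $-(a-z)\sqrt\nu/4$ with probability at most $16\kappa/(a-z)^2$. Otherwise $D_n(y)\ge(y+(a-z)/4)\sqrt\nu$. Since $\Sigma/\nu\to1$, condition (7) at $x=y$ gives
$$
\liminf\ \mathbb P(\mathrm{FCP}\text{ crosses }b)\ge\delta-16\kappa/(a-z)^2.
$$

The reference experiment is the same model without a changepoint. For $\mathrm{FCP}_2^*$, the constant $1$ in (7) becomes $-3$. The central limit theorem gives $\limsup\Psi_2(b)\le1-\Phi(x)$ for every $x<z$, and hence for $x=z$. To finish, choose $z$ close to $a$, then $\kappa$ small, and then $n$ large. ∎

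### B.6 Proof of the Necessity of the Logarithm – Theorem 6.3

*Proof.* Let the test covariate $X$ be uniform on $[0,1]$, with score $1-X$ and $v_j=1$. Let $n$ be a multiple of $d$, and put $\kappa=n^{-1/2}$, so that $\nu=\sqrt n$.

Calibration proceeds in $d$ stages of $n/d$ observations each. We maintain a block of consecutive points of the grid $\{k2^{-d}:0\le k<2^d\}$, starting with the whole grid. Stage $l$ has three steps.

1. Let $J_l$ be the open interval between the two middle points of the block.
2. Sample from the density that equals $\kappa$ on $J_l$ and is constant elsewhere. That constant is at least one. The oracle weight, $\kappa$ divided by the density, is therefore $1$ on $J_l$ and at most $\kappa$ elsewhere.
3. Let $N_l$ count this stage's observations in $J_l$. Put $s=\nu/(d2^d)$ and $z_l=(N_l-s)/\sqrt s$. Keep the left half of the block if $z_l>0$, and the right half otherwise.

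One point $u^*$ remains at the end. The $N_l$ are i.i.d. $\mathrm{Bin}(n/d,\kappa2^{-d})$, so $(z_1,\dots,z_d)$ converges to a standard Gaussian vector. Also,
$$
\sum_iW_i^2=\sum_lN_l+O(1)=ds\,(1+o_{\mathbb P}(1)).
$$
This gives $\gamma\to2^{-d}$ and $n_{\rm eff}=O_{\mathbb P}(\sqrt n)$.

Let $D(u)=\sum_iW_i(u-\mathbf 1\{X_i\le u\})$. Each summand is conditionally centered. Split it according to whether $X_i$ lies in the current interval $J_l$, and center both parts. The parts outside the intervals form a martingale with variance at most $n\kappa^2=1$. Uniformly over the finite grid, therefore,
$$
D(u)=\sqrt s\sum_lz_l\big(u-\mathbf 1\{J_l\text{ lies to the left of }u\}\big)+O_{\mathbb P}(1).
$$
By the selection rule, the $l$th term of this sum at $u=u^*$ equals $|z_l|/2+z_l(u^*-1/2)$. Hence
$$
\frac{D(u^*)}{\sqrt{d\sum_iW_i^2}}\ge\frac1{2d}\Big(\sum_l|z_l|-\Big|\sum_lz_l\Big|\Big)-o_{\mathbb P}(1).
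$$
For standard Gaussian $z_l$, the main term on the right tends in probability to $1/\sqrt{2\pi}>0.39$ as $d\to\infty$. For all large $d$, it thus exceeds $0.35$ with probability at least $0.9$.

Every test point with $X\le u^*$ has p-value at most $u^*-(D(u^*)-1)/\Sigma$. These points make up a fraction $u^*+O_{\mathbb P}(n^{-1/2})=u^*+O_{\mathbb P}(1/\Sigma)$ of the test sample. Thus
$$
\sup_\alpha\{\mathrm{FCP}(\alpha)-\alpha\}\ge\frac{D(u^*)-O_{\mathbb P}(1)}\Sigma.
$$
The claim follows because $\sqrt{d/n_{\rm eff}}=\sqrt{d\sum_iW_i^2}\,/\,\Sigma$ and $\sum_iW_i^2\to\infty$ in probability. ∎
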